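# Statistical POD of LQR snapshots for the boundary-controlled heat equation: a sharp sampling exponent for stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical Proper Orthogonal Decomposition (SPOD), introduced by Dolgov, Kalise and Saluzzi, designs a feedback on a Galerkin model built from random closed-loop snapshots. Its error estimate concerns the expected projection error. We ask how many snapshots are needed for the feedback to stabilize the original system. We consider the heat equation with a scalar Neumann boundary control and a small control weight $\delta$. This includes the linearization of their Burgers' test, where $\delta=\nu^2$ and $\nu$ is the viscosity. The snapshots follow the infinite-horizon optimal regulator and start from a nondegenerate finite-dimensional ensemble whose span contains the constants.

For uniformly distributed times in a fixed window and a sufficiently small polynomial truncation tolerance, the threshold is $N=\delta^{-2+o(1)}=\nu^{-4+o(1)}$ snapshots. If $N=\delta^{-p}$ with $0<p<2$, the expected projection error tends to zero polynomially, but the feedback makes the system exponentially unstable with probability tending to one. If $p>2$, it stabilizes the system with probability tending to one. Sampling the logarithm of time uniformly reduces the sufficient number of snapshots to a power of $\log(1/\delta)$. We also construct destabilizing bases with zero projection error, including at the viscosity of the original test.

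## 1 Introduction

Feedback laws for distributed systems are often computed on a reduced model and then applied to the full one. A common source of such models is Proper Orthogonal Decomposition (POD), which selects the subspace that best fits a set of snapshots [1, 2]. For control, it is natural to take the snapshots from the controlled system, since these are the states that the regulator should encounter.

The Statistical POD of Dolgov, Kalise and Saluzzi [3] follows this principle and treats time and initial conditions as random. Their Proposition 1 considers $N$ independent snapshots at uniformly distributed times. It bounds the expected squared projection error, or *expected risk*, by the discarded eigenvalues plus a term of order $N^{-1/2}$. It leaves open whether a small risk implies a useful controller.

Existing analyses of POD-based control use other information. The error estimates of Hinze and Volkwein [4] involve the adjoint as well as the state. Alla, Schmidt and Haasdonk [5] observe numerically that adjoint and Riccati bases can outperform state snapshots. Ameh and Otto [6] balance the state covariance against sensitivities of the value function. The closest stability theorem is due to Trélat, Wang and Xu [7]. Under spectral assumptions on a self-adjoint system with bounded control operator, they show that POD of sufficiently many *uncontrolled* snapshots gives a stabilizing Riccati feedback when control is sufficiently *expensive*.

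It is also known that reduced controllers can fail. Spillover into neglected modes is classical [8], and a recent finite-dimensional example for balanced truncation appears in [9]. Galerkin models of nonnormal systems can themselves be unstable [10], although this cannot occur for the heat equation. We are not aware of an earlier lower bound on the number of optimal closed-loop snapshots that POD needs for stability.

We prove such a bound, with a matching exponent, for Neumann boundary control of the heat equation as the control weight $\delta$ tends to zero. The snapshots come from the stationary Linear Quadratic Regulator (LQR) at positive times.

The mechanism starts from a familiar feature of high-gain feedback [11]: after a short transient, the optimal state lies almost in the kernel of the gain. We show that the POD space inherits this constraint. As a result, over a wide range of scales, its Galerkin model predicts that heating *lowers* the mean temperature, and the reduced regulator acts on the mean with the wrong sign. The constraint is released when the snapshots resolve times of order $\delta^2$.

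Section 2 describes the control problem and Section 3 states the main theorem. Sections 4 and 5 analyse the Riccati feedback and the expected risk. Section 6 completes the proof, and Section 7 gives explicit examples for the linearized Burgers' test.

## 2 Background

### 2.1 The boundary control problem

Let $\Xi$ be a bounded connected Lipschitz domain, and let $\|\cdot\|$ be the norm of $H=L^2(\Xi)$. We write $\langle\cdot,\cdot\rangle$ both for its inner product and for duality with $H^1=H^1(\Xi)$. Let $L=-\Delta$ with Neumann conditions. Its eigenvalues are $0=\mu_1<\mu_2\le\dots$, and its first eigenfunction is $e=|\Xi|^{-1/2}$.

The actuator is $\langle b,v\rangle=\int_{\partial\Xi}\beta v$, where $\beta\in L^2(\partial\Xi)$ and $\langle b,e\rangle=1$. We consider
$$
\dot y=-Ly+bu,\quad y(0)=x,\qquad J(u)=\int_0^\infty\big(\|y\|^2+\delta u^2\big)\,dt. \tag{1}
$$

### 2.2 Full and reduced Riccati feedback

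The feedback $u=-\langle e,y\rangle$ stabilizes (1), so the Riccati theory for analytic semigroups applies [12, Chapter 2]. There is a bounded self-adjoint $P\ge0$ on $H$, mapping $H$ into $H^1$, such that $K=\delta^{-1/2}Pb\in H$ satisfies
$$
\langle Lv,Pw\rangle+\langle Lw,Pv\rangle+\langle K,v\rangle\langle K,w\rangle=\langle v,w\rangle,\qquad v,w\in H^1. \tag{2}
$$
The optimal control is $u=-\delta^{-1/2}\langle K,y\rangle$. The optimal trajectory is $e^{tA}x$, where $A=-L-\delta^{-1/2}b\langle K,\cdot\rangle$.

For a finite-dimensional $V\subset H^1$, let $L_V$ and $b_V$ be the Galerkin projections of $L$ and $b$. This pair is stabilizable, since $\ker L_V\subset\operatorname{span}\{e\}$. Solving (2) on $V$ gives $P_V\ge0$ and $K_V=\delta^{-1/2}P_Vb_V$. Applying the reduced regulator to the full system gives the generator
$$
A_V=-L-\delta^{-1/2}b\langle K_V,\cdot\rangle .
$$
It comes from an $H^1$-elliptic form, so it generates an analytic semigroup and has compact resolvent. It is therefore exponentially stable if and only if it has no eigenvalue with $\operatorname{Re}s\ge0$.

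### 2.3 Notation and resolvent estimates

Put $\Gamma=\log(1/\delta)$. Estimates involving $\Gamma$ are for sufficiently small $\delta$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $\delta$, on $V$, on the number of snapshots, or on the tolerance.

For $s>0$, let $\|v\|_s^2=s\|v\|^2+\|\nabla v\|^2$, with inner product $\langle\cdot,\cdot\rangle_s$ and distance $\operatorname{dist}_s$. Thus $\|\cdot\|_1$ is the $H^1$ norm. We also write $|v|_\alpha=\|(I+L)^{\alpha/2}v\|$.

Let $(\theta_j,\psi_j)$ be orthonormal eigenpairs of $L_V$ in increasing order, and let $b_j=\langle b,\psi_j\rangle$. The min–max principle gives $\theta_j\ge\mu_j$. Define
$$
r_V(s)=\sum_j\frac{b_j\psi_j}{s+\theta_j},\qquad g_V(s)=\sum_j\frac{b_j^2}{s+\theta_j},
$$
$$
R_V(s)=\sum_{\theta_j\le s}b_j^2,\qquad D_V(s)=\sqrt\delta+\langle K_V,r_V(s)\rangle .
$$
We allow $V=H^1$ in these definitions and then omit the subscript. For $s>0$, $r_V(s)$ is the $\|\cdot\|_s$-orthogonal projection of $r(s)$ onto $V$, and
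$$
g_V(s)=\sup_{v\in V}\frac{\langle b,v\rangle^2}{\|v\|_s^2}\le g(s)=\|r(s)\|_s^2 .
$$
For $s\ge1$ we have
$$
g(s)\asymp s^{-1/2},\quad R(s)\asymp s^{1/2},\quad R_V(s)\lesssim s^{1/2},\quad \|r_V(s)\|\lesssim s^{-3/4}. \tag{3}
$$
The upper bound on $g$ follows from the trace inequality $\|v\|_{L^2(\partial\Xi)}^2\lesssim\|v\|\|v\|_1$. For the lower bound, test with $(1-\sqrt s\operatorname{dist}(\cdot,\partial\Xi))_+$. The other upper bounds follow from $R_V(s)\le2sg_V(s)$ and $\|r_V(s)\|^2\le g_V(s)/s$. The lower bound on $R$ follows from $R\ge1$ and $g(s)\le R(Bs)/s+2g(Bs)$, with $B$ a large constant. In turn, it gives
$$
\|r(s)\|\gtrsim(1+|s|)^{-3/4}\qquad(\operatorname{Re}s\ge0,\ s\ne0). \tag{4}
$$

Finally, a point $s\ne0$ with $\operatorname{Re}s\ge0$ is an eigenvalue of $A_V$ exactly when it is a zero of
$$
F_V(s)=\sqrt\delta+\langle K_V,r(s)\rangle . \tag{5}
$$

## 3 A sampling threshold for statistical POD

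Fix $T>0$ and a finite-dimensional space $X\subset H^1$ containing $e$. Let $x$ be an $X$-valued random vector whose law does not depend on $\delta$. We assume that $\mathbb E\|x\|^4<\infty$ and that $\mathbb E[x\otimes x]$ is positive definite on $X$.

**Offline Stage.** We collect snapshots $y=e^{tA}x$ in one of three ways.

- **(U)** Take $N$ independent samples, with $t$ uniform on $[0,T]$ and independent of $x$. This is the sampling law in [3, Proposition 1].
- **(G)** Take a fixed finite family of initial states spanning $X$, and sample each trajectory at $t=kT/N$, $k=1,\dots,N$. Here $\mathbb E$ refers to the uniform laws on this family and on $[0,T]$.
- **(L)** Proceed as in (U), with $\log t$ uniform on $[\log\delta^3,\log T]$.

Write $\widehat{\mathbb E}$ for the average over the snapshots. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $\widehat{\mathbb E}[y\otimes y]$ on $H$, with orthonormal eigenvectors $U_j$. Given a tolerance $\varepsilon\ge0$, take the smallest $\ell$ with $\sum_{j>\ell}\lambda_j\le\varepsilon$, and set $V=\operatorname{span}\{U_1,\dots,U_\ell\}$. Its expected risk is $\mathbb E\operatorname{dist}(e^{tA}x,V)^2$, taken over a fresh sample, with distance in $H$.

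**Online Stage.** The state is projected onto $V$ and passed to the reduced regulator. The full system then evolves with generator $A_V$.

**Theorem 1.** *Fix $\kappa\in(0,1)$ and $a>0$. There are $C,\delta_0>0$ such that, for $\delta\le\delta_0$, each of the following holds with probability at least $1-C/\Gamma$, and deterministically for (G).*

*(a) Use (U) or (G) with $\delta^{-\kappa}\le N\le\delta^{-2+\kappa}$. For every $\varepsilon\in[\delta^a,\delta^{2/3+\kappa}]$, the expected risk is at most $\Gamma^C(\varepsilon+1/N)$, but $A_V$ has a real eigenvalue larger than $\log\Gamma$.*

*(b) Use (U) or (G) with $N\ge\delta^{-2-\kappa}$. For every $\varepsilon\le\delta^{12}$, $A_V$ is exponentially stable.*

*(c) Use (L) with $N\ge\Gamma^{13}$. For every $\varepsilon\le\delta^{12}$, $A_V$ is exponentially stable.*

Thus the exponent $2$ is sharp for each tolerance $\varepsilon=\delta^a$ with $a\ge12$. The feedback can be destabilizing when the risk is as small as $\Gamma^C\delta^{2-\kappa}$. In contrast, the one-dimensional space $\operatorname{span}\{e\}$ gives a stabilizing feedback for every $\delta$.

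**Remark 3.1.** The method of [3] allows snapshots from either the State-Dependent Riccati Equation or the finite-horizon Pontryagin system. Theorem 1 concerns the first option, which is the LQR for linear dynamics. The experiments in [3] use the second, so there is no conflict with them. Part (a) also uses that the initial states are not themselves snapshots.

## 4 Structure of the Riccati feedback

We first describe the gain on an arbitrary subspace. Part (i) below is Kalman's return difference inequality [13].

**Proposition 1.** *Let $V$ be finite-dimensional or equal to $H^1$, and put $\varphi_V(s)=1/(2sD_V(s))$.*

*(i) For $\operatorname{Re}s\ge0$, $s\ne0$, we have $|D_V(s)|^2\ge\delta+\|r_V(s)\|^2$, with equality on the imaginary axis. Moreover, $D_V>0$ on $(0,\infty)$.*

*(ii) If $\theta_j>0$, then $\langle K_V,\psi_j\rangle=\varphi_V(\theta_j)b_j$. Also, $\langle K,e\rangle=1$.*

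*(iii) For $s\ge1$ and $v\in H^1$,*
$$
\|K_V\|^2\lesssim\Gamma,\qquad D_V(s)\lesssim\sqrt\delta+s^{-3/4},\qquad \langle K,v\rangle^2\lesssim\frac{\log 2s}{s}\|v\|_s^2 .
$$

*(iv) If $V$ is finite-dimensional and $\theta_1>0$, there is a nonzero, finitely supported positive measure $\pi_V$ on $[0,\infty)$ such that*
$$
\varphi_V(s)=\int\frac{d\pi_V(\omega)}{s+\omega},\qquad K_V=\int r_V(\omega)\,d\pi_V(\omega). \tag{6}
$$

*Proof.* (i) Insert $r_V(s)$ and its complex conjugate into (2), and use $L_Vr_V=b_V-sr_V$. This gives
$$
|D_V(s)|^2=\delta+\|r_V(s)\|^2+2\operatorname{Re}s\,\|P_V^{1/2}r_V(s)\|^2 .
$$
Positivity follows by continuity from $D_V(\infty)=\sqrt\delta$.

(ii) Put $k_j=\langle K_V,\psi_j\rangle$. In the eigenbasis, (2) reads $(\theta_i+\theta_j)(P_V)_{ij}=\mathbf 1_{i=j}-k_ik_j$. For $\theta_i>0$, it follows that
$$
\sqrt\delta\,k_i=\sum_j(P_V)_{ij}b_j=\frac{b_i}{2\theta_i}-k_i\big(D_V(\theta_i)-\sqrt\delta\big),
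$$
which is the stated formula. If $\theta_1=0$, then $\psi_1=e$ and $k_1^2=1$. Positivity of $D_V$ near zero forces $k_1=1$.

(iii) Let $S_j=b_1^2+\dots+b_j^2$. For $\theta_j>0$ we have $4\theta_j^2\|r_V(\theta_j)\|^2\ge S_j$. Hence (i) and (ii) give, for every $j$,
$$
k_j^2\le\frac{b_j^2}{4\delta\theta_j^2+S_j}.
$$
For $j\ge2$, (3) and $\theta_j\ge\mu_2$ imply $\theta_j^2\gtrsim1+S_j^4$. Therefore
$$
\|K_V\|^2\le1+\int_0^\infty\frac{dS}{c\delta(1+S^4)+S}\lesssim\Gamma .
$$
Similarly, $\sum_{\theta_j\le s}|k_jb_j|\le2R_V(s)^{1/2}\lesssim s^{1/4}$. For the full gain, $S_1=1$ and so $\sum_{\mu_j\le s}k_j^2\le1+\log R(s)$. Dyadic summation gives, respectively,
$$
\sum_j\frac{|k_jb_j|}{s+\theta_j}\lesssim s^{-3/4},\qquad \sum_j\frac{k_j^2}{s+\mu_j}\lesssim\frac{\log2s}{s}.
$$
These imply the remaining two claims.

(iv) Let $a_1<\dots<a_n$ be the distinct $\theta_j$ with $b_j\ne0$. By (i),
$$
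D_V(s)D_V(-s)=\delta+\sum_j\frac{b_j^2}{\theta_j^2-s^2}. \tag{7}
$$
The right side has zeros $\omega_i$ with $a_1<\omega_1<a_2<\dots<a_n<\omega_n$. Since $D_V(\omega_i)>0$, we obtain
$$
D_V(s)=\sqrt\delta\prod_i\frac{s+\omega_i}{s+a_i}.
$$
The poles and zeros of $\varphi_V$ thus interlace, and all its residues are positive. This gives the first identity in (6), and (ii) gives the second. ∎

The resolvent of the optimal closed loop is
$$
(s-A)^{-1}x=(s+L)^{-1}x-\langle K,(s+L)^{-1}x\rangle\frac{r(s)}{D(s)}. \tag{8}
$$
In particular, for $s>0$,
$$
z(s):=s\int_0^\infty e^{-st}e^{tA}e\,dt=e-\frac{r(s)}{D(s)}. \tag{9}
$$

**Proposition 2.** *For $x\in H$, $t>0$, integers $m\ge1$ and $\alpha\in\{0,1,4/3\}$,*
$$
\|A^me^{tA}\|\le(C\Gamma m/t)^m,\qquad |e^{tA}x|_\alpha\lesssim\Gamma^C(1+t^{-\alpha/2})\|x\|, \tag{10}
$$
$$
|e^{tA}x-e^{-tL}x|_\alpha\lesssim\Gamma^C\delta^{-1/2}t^{3/4-\alpha/2}\|x\|\qquad(t\le T). \tag{11}
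$$
*For $v$ in the domain of $A^m$ and $\rho\ge1$,*
$$
|\langle K,v\rangle|\le C_m\sqrt\delta\,\big(\rho^{1/4}\|\nabla v\|+\rho^{3/4-m}\|A^mv\|\big). \tag{12}
$$

*Proof.* By (8) and Proposition 1, $\|s(s-A)^{-1}\|\le1+\|K\|\lesssim\sqrt\Gamma$ for $\operatorname{Re}s\ge0$, $s\ne0$. A Neumann series extends this bound to $|\arg s|\le\pi/2+c/\sqrt\Gamma$. The Cauchy integral for the semigroup then gives $\|e^{tA}\|+\|tAe^{tA}\|\lesssim\Gamma$. Writing $A^me^{tA}=(Ae^{tA/m})^m$ proves the first bound in (10).

Dyadic summation with (3) gives $|r(s)|_\alpha\lesssim s^{\alpha/2-3/4}$ for $s\ge1$, and $|e^{-tL}b|_\alpha\lesssim t^{-\alpha/2-1/4}$ for $t\le T$. By (4) and (8), the first of these yields
$$
|(s-A)^{-1}x|_\alpha\lesssim\sqrt\Gamma\,s^{\alpha/2-1}\|x\|.
$$
Apply this to $(s-A)e^{tA}x$ with $s=\max(1,1/t)$ to finish (10). Duhamel's formula and $|u(t)|\lesssim\Gamma^C\delta^{-1/2}\|x\|$ give (11).

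For (12), put $u_k=-\delta^{-1/2}\langle K,A^kv\rangle$. In the eigenbasis of $L$ we have $\mu_j(A^kv)_j=b_ju_k-(A^{k+1}v)_j$. Iterating gives, for $\mu_j>0$,
$$
\mu_jv_j=b_jq(\rho/\mu_j)+(-1)^m\mu_j^{1-m}(A^mv)_j,\qquad q(\xi)=\sum_{k<m}u_k(-\xi/\rho)^k .
$$
By (3), there is a constant $B>1$ such that each band $\rho B^{2i}<\mu_j\le\rho B^{2i+1}$ satisfies $\sum b_j^2\gtrsim\sqrt\rho$. Sum the squares of $b_jq(\rho/\mu_j)$ over such a band. For each $i=0,\dots,m-1$, we find $\xi_i\in[B^{-2i-1},B^{-2i}]$ with
$$
q(\xi_i)^2\le C_m\big(\rho^{1/2}\|\nabla v\|^2+\rho^{3/2-2m}\|A^mv\|^2\big).
$$
These $m$ points are separated by a constant depending only on $m$ and $B$. Lagrange interpolation bounds $u_0=q(0)$ and proves (12). ∎

The factor $\sqrt\delta\,\rho^{1/4}$ in (12) is small until $\rho$ reaches $\delta^{-2}$. This is the source of the exponent in Theorem 1.

## 5 Expected risk and pointwise approximation

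We now pass from the empirical error to the error at individual times. We use the Gram matrix argument familiar from random least squares [14], together with Singler's identity for POD errors in a stronger norm [15].

**Proposition 3.** *Let $N\ge\Gamma^{13}$. With probability at least $1-C/\Gamma$, and deterministically for (G), the following hold for all $\varepsilon\ge0$ and all unit vectors $x\in X$.*

*For (U) and (G), with $t_0=\max(\Gamma^{12}/N,\delta^3)$ and $t\in[t_0,T]$,*
$$
\operatorname{dist}(e^{tA}x,V)^2\lesssim\frac{\Gamma^C\varepsilon}{t}+\delta^3,\qquad
\operatorname{dist}_1(e^{tA}x,V)^2\lesssim\frac{\Gamma^C\varepsilon^{1/4}\delta^{-1/6}}{t}+\delta^3. \tag{13}
$$
*For (L), with $t_0=\delta^3$ and $t\in[t_0,T]$,*
$$
\operatorname{dist}_1(e^{tA}x,V)^2\lesssim\Gamma^C\varepsilon^{1/4}\delta^{-1}+\delta^3. \tag{14}
$$

*Proof.* **Empirical errors.** Use (10) for $t\ge\delta^{2/3}$ and (11) for smaller $t$. Since $X\subset H^1$ is finite-dimensional, we obtain
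$$
|e^{tA}x|_{4/3}^2\lesssim\Gamma^C\Big(t^{-1/3}+\frac{\delta^{-2/9}}{t+\delta}\Big)\|x\|^2\qquad(x\in X,\ t\le T).
$$
By Markov's inequality, or direct summation for (G), we may assume that $\widehat{\mathbb E}|y|_{4/3}^2\le\Gamma^C\delta^{-2/9}$. For (L), the corresponding bound is $\Gamma^C\delta^{-11/9}$.

By construction, $\widehat{\mathbb E}\operatorname{dist}(y,V)^2\le\varepsilon$. The coefficients $\langle y,U_j\rangle$ are orthogonal under $\widehat{\mathbb E}$, and $\|U_j\|_1^2\le|U_j|_{4/3}^{3/2}$. Hölder's inequality therefore gives
$$
\widehat{\mathbb E}\operatorname{dist}_1(y,V)^2\le\sum_{j>\ell}\lambda_j\|U_j\|_1^2\le\varepsilon^{1/4}\big(\widehat{\mathbb E}|y|_{4/3}^2\big)^{3/4}. \tag{15}
$$

**Sampling of polynomials.** Divide $[t_0,T]$ into $O(\Gamma^2)$ intervals $I=[\tau,(1+\eta)\tau]$, where $\eta\asymp1/\Gamma$ and $\eta\Gamma$ is sufficiently small. Set $m=\lceil\Gamma^2\rceil$. By (10), the Taylor polynomial of $e^{tA}x$ of degree $m-1$ at $\tau$ has $H^1$ error on $I$ at most
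$$
\Gamma^C\delta^{-3/2}2^{-m}\|x\|\le\delta^2\|x\|.
$$
The probability $p_I$ of $I$ is comparable to $\tau/\Gamma$ for (U) and (G), and to $\Gamma^{-2}$ for (L). In each case $Np_I\gtrsim\Gamma^{11}$.

Let $\mathcal P_I$ consist of the functions $q(t,x)$ that are linear in $x\in X$, polynomial of degree less than $m$ in $t\in I$, and zero outside $I$. The density of $t$ is comparable to a constant on $I$, so expansion in Legendre polynomials gives
$$
q(t,x)^2\lesssim\frac{m^2}{p_I}\|x\|^2\,\mathbb Eq^2 . \tag{16}
$$
For (U) and (L), take an orthonormal basis of $\mathcal P_I$. By (16), the sum of its squares is $O(m^2\|x\|^2\mathbf 1_I/p_I)$. Its empirical Gram matrix $G$ thus satisfies
$$
\mathbb E\|G-\mathrm{Id}\|_F^2\lesssim\frac{m^4}{Np_I}\lesssim\Gamma^{-3}.
$$
By a union bound, with probability at least $1-C/\Gamma$,
$$
\tfrac12\mathbb Eq^2\le\widehat{\mathbb E}q^2\le\tfrac32\mathbb Eq^2\qquad\text{for all }I\text{ and }q\in\mathcal P_I. \tag{17}
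$$
For (G), the total variation of $q^2$ in time is $O(m\max q^2)$. By (16), the relative Riemann sum error is $O(m^3/(Np_I))$, so (17) holds again.

**Conclusion.** Let $w$ be a unit functional on $H$ or on $H^1$ that vanishes on $V$. Let $q\in\mathcal P_I$ be the Taylor polynomial of $w(e^{tA}x)$. Since (17) implies $\widehat{\mathbb E}[\|x\|^2\mathbf 1_I]\lesssim p_I$, we have $\widehat{\mathbb E}q^2\lesssim\widehat{\mathbb E}w(y)^2+\delta^4p_I$. Thus, for $t\in I$,
$$
w(e^{tA}x)^2\lesssim m^2\big(\widehat{\mathbb E}w(y)^2/p_I+\delta^4\big)\|x\|^2 .
$$
Take the supremum over $w$ and insert the empirical error bounds. ∎

## 6 Stability of the reduced feedback

### 6.1 A criterion for instability

**Proposition 4.** *Fix $\gamma\in(0,1/3)$, and put $\Lambda=\delta^{-\gamma}$ and $s_0=(\log\Gamma)^{5/4}$. Suppose that a finite-dimensional $V\subset H^1$ satisfies*
$$
|\langle K,v\rangle|\le\Lambda^{-1}\|v\|_1\qquad(v\in V), \tag{18}
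$$
$$
\operatorname{dist}_s(z(s),V)\le1/\Gamma\qquad(s_0\le s\le\Lambda^2). \tag{19}
$$
*For sufficiently small $\delta$, $\langle K_V,e\rangle\le-c\log\Gamma$, and $A_V$ has a real eigenvalue larger than $s_0$.*

*Proof.* On $[1,\Lambda^2]$, Proposition 1 and (4) give $D(s)\asymp s^{-3/4}$ and $\varphi_V(s)\gtrsim s^{-1/4}$. By (9), we also have $\|z(s)\|_s\lesssim\sqrt s$.

Write $v\in V$ as $\langle v,e\rangle e+v^\perp$. Since $\langle K,e\rangle=1$, condition (18), Proposition 1(iii) and Poincaré's inequality give $\|v\|\lesssim\Lambda^{-1}\|v\|_1+\|\nabla v\|$. Hence
$$
\theta_1\gtrsim1,\qquad\sum_jb_j^2/\theta_j\lesssim g_V(1)\lesssim1. \tag{20}
$$
In particular, (6) applies. We estimate $\langle K_V,e\rangle=\int\langle r_V(s),e\rangle\,d\pi_V(s)$.

**Step 1: the reduced response has the wrong sign.** Fix $s\in[s_0,\Lambda]$. Let $v$ be the $\|\cdot\|_s$-projection of $e$ onto $V$, and let $d=\|e-v\|_s$. Since $\|v\|_1\le\sqrt s$,
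$$
1=\langle K,e\rangle\le C\sqrt{\log s/s}\;d+\Lambda^{-1/2}.
$$
Thus $d^2\gtrsim s/\log s$. Using $\langle r(s),e\rangle_s=1$, (9) and (19), we find
$$
\begin{aligned}
s\langle r_V(s),e\rangle=\langle r(s),v\rangle_s
&=1-D(s)\langle e-z(s),e-v\rangle_s\\
&\le1-D(s)(d^2-d/\Gamma).
\end{aligned}
$$
As $s_0\to\infty$, this gives
$$
\langle r_V(s),e\rangle\le-\frac{c\,s^{-3/4}}{\log s}\qquad(s_0\le s\le\Lambda). \tag{21}
$$
The corresponding quantity for the full system is $1/s>0$.

**Step 2: $\pi_V$ has mass at all these scales.** For a sufficiently large constant $B$ and $s\in[s_0,\Lambda]$,
$$
\langle b,z(s)-z(Bs)\rangle=\frac{g(Bs)}{D(Bs)}-\frac{g(s)}{D(s)}\gtrsim s^{1/4}.
$$
By (19), some $v\in V$ therefore has $\langle b,v\rangle\gtrsim s^{1/4}$ and $\|v\|_s\lesssim\sqrt s$. It follows that $g_V(s)\gtrsim s^{-1/2}$. By convexity, for another large constant $B'$,
$$
\|r_V(s)\|^2=-g_V'(s)\ge\frac{g_V(s)-g(B's)}{B's}\gtrsim s^{-3/2}.
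$$
Proposition 1(i) now shows that $\varphi_V(s)\asymp s^{-1/4}$ on $[s_0,\Lambda]$.

Representation (6) implies
$$
\pi_V([0,s])\le2s\varphi_V(s),\qquad\int_{(s,\infty)}\frac{d\pi_V(\omega)}{\omega}\le2\varphi_V(s). \tag{22}
$$
Consequently, for $M>1$,
$$
\varphi_V(s)\le\frac2M\varphi_V(s/M)+\frac{\pi_V((s/M,Ms])}{s}+2\varphi_V(Ms).
$$
For a large constant $M$, this yields $\pi_V((s/M,Ms])\gtrsim s^{3/4}$ whenever $Ms_0\le s\le\Lambda/M$. Summing (21) over the disjoint intervals with $s=M^{2k}$ gives
$$
\int_{(s_0,\Lambda]}\langle r_V(s),e\rangle\,d\pi_V(s)\le-c\sum_{Ms_0\le M^{2k}\le\Lambda/M}\frac1k\le-c'\log\Gamma. \tag{23}
$$

**Step 3: the other scales do not compensate.** By (20), $\|r_V(s)\|\lesssim1$ for $s\ge0$. By (22), the interval $[0,s_0]$ therefore contributes $O(s_0^{3/4})=o(\log\Gamma)$.

For the upper range, we first estimate $\operatorname{dist}_\Lambda(e,V)$. If $1\le s\le s'\le\Lambda$, then $0\le\langle r(s),r(s')\rangle\le g(s)/s'$. Hence
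$$
\frac{\langle r(s),r(s')\rangle}{D(s)D(s')}\lesssim(s/s')^{1/4},\qquad\frac{\|\nabla r(s)\|}{D(s)}\lesssim\sqrt s .
$$
Let $\bar z$ be the average of $z(s)$ over the powers of two in $[s_0,\Lambda]$. Their number is comparable to $\Gamma$, so these bounds give $\|e-\bar z\|_\Lambda^2\lesssim\Lambda/\Gamma$. Also, $\operatorname{dist}_\Lambda(\bar z,V)\le\sqrt\Lambda/\Gamma$ by (19). Thus some $v\in V$ has $\|e-v\|_\Lambda^2\lesssim\Lambda/\Gamma$. With $e_j=\langle e,\psi_j\rangle$, it follows that
$$
\sum_{\theta_j>\Lambda}e_j^2\le2\|e-v\|^2+\frac2\Lambda\|\nabla v\|^2\lesssim\frac1\Gamma .
$$

The contribution of $(\Lambda,\infty)$ is $\sum_j\chi(\theta_j)b_je_j$, where
$$
0\le\chi(\theta)=\int_{(\Lambda,\infty)}\frac{d\pi_V(\omega)}{\theta+\omega}\le\min\{\varphi_V(\theta),2\varphi_V(\Lambda)\}.
$$
Splitting the sum at $\theta_j=\Lambda$, we bound its modulus by
$$
2\varphi_V(\Lambda)R_V(\Lambda)^{1/2}+C\|K_V\|\Gamma^{-1/2}\lesssim1 .
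$$
Together with (23), this proves $\langle K_V,e\rangle\le-c\log\Gamma$.

**Step 4: the unstable eigenvalue.** Choose $v\in V$ with $\|v-z(s_0)\|_{s_0}\le1/\Gamma$. By (6), $\varphi_V(\theta)\le\varphi_V(s_0)(s_0+\theta)/\theta$. Hence (20) gives
$$
\langle K_V,v\rangle^2\le\|v\|_{s_0}^2\,\varphi_V(s_0)^2\sum_jb_j^2\frac{s_0+\theta_j}{\theta_j^2}\lesssim s_0^{3/2}.
$$
Since $\|K_V\|\lesssim\sqrt\Gamma$, we obtain $|\langle K_V,z(s_0)\rangle|\lesssim s_0^{3/4}=o(\log\Gamma)$. Using (9) and $D(s_0)\ge\sqrt\delta$,
$$
F_V(s_0)=\sqrt\delta+D(s_0)\langle K_V,e-z(s_0)\rangle<0 .
$$
As $F_V(\infty)=\sqrt\delta>0$, the function (5) has a real zero beyond $s_0$. ∎

### 6.2 A criterion for stability

We recall the two-constants theorem [16]. Suppose that an analytic function is bounded by $1$ in a simply connected domain, and by $\eta<1$ on part of its boundary. Then its modulus is at most $\eta^h$, where $h$ is the harmonic measure of that part. Applying linear functionals extends this to Hilbert-valued functions.

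**Proposition 5.** *Fix $\gamma\in(0,1)$. Suppose that a finite-dimensional $V\subset H^1$ satisfies $\operatorname{dist}_1(e^{tA}e,V)\le\delta^\gamma$ for all $t\in[0,T]$. For sufficiently small $\delta$, $A_V$ is exponentially stable.*

*Proof.* The hypothesis at $t=0$ gives $\theta_1\lesssim\delta^{2\gamma}$. For real $s\ge s_1:=2\Gamma/T$, the integral in (9) and the bound (10) give $\operatorname{dist}_1(z(s),V)\lesssim\delta^\gamma$. Hence
$$
\|r(s)-r_V(s)\|\le s^{-1/2}\operatorname{dist}_s(r(s),V)\le\operatorname{dist}_1(r(s),V)\lesssim\delta^\gamma D(s). \tag{24}
$$

We extend this estimate to complex $s$. In the sector $|\arg(s+\mu_2/2)|<3\pi/4$, define
$$
W(s)=\big((s+\mu_2)^{-1}+\delta^{2/3}\big)^{3/4},\qquad
\Phi(s)=\frac{s(s+\theta_1)}{(s+\mu_2)^2}\,\frac{r(s)-r_V(s)}{W(s)} .
$$
There $|W(s)|\asymp\sqrt\delta+(1+|s|)^{-3/4}$, and $|s+\theta|\gtrsim1+|s|+\theta$ for $\theta\ge\mu_2$. The poles at $0$ and $-\theta_1$ are cancelled. Thus (3) shows that $\Phi$ is analytic and uniformly bounded. By (24), $\|\Phi\|\lesssim\delta^\gamma$ on $[s_1,\infty)$.

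In the sector slit along this ray, the harmonic measure of the ray is
$$
h(s)=\frac2\pi\operatorname{Re}\arcsin\xi,\qquad\xi=\Big(\frac{s+\mu_2/2}{s_1+\mu_2/2}\Big)^{2/3}.
$$
For $\operatorname{Re}s\ge0$ we have $|\arg\xi|\le\pi/3$, and so $h(s)\gtrsim\min(1,|\xi|)\gtrsim\Gamma^{-2/3}$. The two-constants theorem gives $\|\Phi(s)\|\lesssim\exp(-c\Gamma^{1/3})$. If also $|s|\ge1/\Gamma$, then (4) yields
$$
\|r(s)-r_V(s)\|\lesssim\Gamma^2\exp(-c\Gamma^{1/3})\big(\delta+\|r(s)\|^2\big)^{1/2}.
$$
By Proposition 1(i) and (iii), in this region
$$
|F_V(s)|\ge|D_V(s)|-\|K_V\|\|r(s)-r_V(s)\|\ge\tfrac12\big(\delta+\|r(s)\|^2\big)^{1/2}. \tag{25}
$$

For $0<|s|\le1/\Gamma$, separating the constant mode gives $sF_V(s)=\langle K_V,e\rangle+O(\Gamma^{-1/2})$. At $s=1/\Gamma$, (25) and $\|r(s)\|\ge1/s$ imply $|\langle K_V,e\rangle|\ge1/3$. So $F_V$ has no zeros in this disc either.

Finally, suppose $A_Vv=0$. Testing with $e$ gives $\langle K_V,v\rangle=0$. Then $Lv=0$, so $v$ is a multiple of $e$, and hence $v=0$. ∎

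### 6.3 Proof of Theorem 1

We work on the event of Proposition 3.

**(a)** Integrate the first bound in (13) over $[t_0,T]$, and use (10) on $[0,t_0]$. This proves the risk estimate.

We verify the hypotheses of Proposition 4 with $\gamma=\kappa/30$. Split the integral in (9) at $t_0$ and $T$. Using (13) on the middle interval and (10) on the others gives
$$
\operatorname{dist}_s(z(s),V)\lesssim\Gamma^Cs^{3/2}\big(t_0^{1/2}+\delta^{\kappa/8}+e^{-sT}\big).
$$
Here $t_0\le\Gamma^{12}\delta^\kappa$, and $s^{3/2}\le\delta^{-\kappa/10}$ for $s\le\Lambda^2$. For $s\ge s_0$, the term $s^{3/2}e^{-sT}$ is smaller than every fixed power of $1/\Gamma$. This proves (19).

Outside an additional event of probability $C/\Gamma$, all snapshot times exceed $1/(N\Gamma)$ and $\widehat{\mathbb E}\|x\|^2\le\Gamma$. Both statements are deterministic for (G). There are $O(N)$ snapshots, so minimality of $\ell$ gives $\lambda_\ell\gtrsim\varepsilon/N\ge\delta^{a+2}$.

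By the singular value decomposition, each $v\in V$ has the form $\widehat{\mathbb E}[fy]$, with scalar weights satisfying $\widehat{\mathbb E}f^2\le\|v\|^2/\lambda_\ell$. Hence (10) gives
$$
\|A^mv\|\lesssim\delta^{-(a+2)/2}\Gamma^{1/2}(Cm\Gamma^2N)^m\|v\| .
$$
Apply (12) with $\rho=\delta^{-2+\kappa/2}$. Since $N/\rho\le\delta^{\kappa/2}$, a sufficiently large fixed $m=m(a,\kappa)$ yields
$$
|\langle K,v\rangle|\lesssim\delta^{\kappa/8}\|v\|_1 .
$$
This proves (18), and Proposition 4 applies.

**(b), (c)** Put $t_1=\delta^{2+\kappa/2}$, so that $t_1\ge t_0$ and $t_1\ge\delta^{5/2}$. Since $\varepsilon\le\delta^{12}$, (13) or (14) gives
$$
\operatorname{dist}_1(e^{tA}e,V)\lesssim\Gamma^C\delta^{1/6}\qquad(t_1\le t\le T).
$$
For $t\le t_1$, (11) and $e^{-tL}e=e$ give
$$
\|e^{tA}e-e^{t_1A}e\|_1\lesssim\Gamma^C\delta^{-1/2}t_1^{1/4}=\Gamma^C\delta^{\kappa/8}.
$$
Proposition 5 therefore applies with $\gamma=\kappa/10$. ∎

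## 7 The linearized 2D Burgers' test

In the case without a reaction term, the test in [3, Section 5] has linearization $\partial_ty=\nu\Delta y$ on the unit square. The boundary condition is $\nu\partial_ny=u$ on one side and zero flux elsewhere, and the running cost is $\|y\|^2+u^2$. Taking $\nu t$ as time and $u/\nu$ as control gives (1) with $\delta=\nu^2$. The parameters in [3] become $\delta=4\cdot10^{-4}$ and $T=1$.

The initial state there is a nonzero constant plus finitely many centred Gaussian cosine modes, so it satisfies the assumptions of Section 3. For a fixed window in diffusive time, Theorem 1 places the threshold at $\nu^{-4+o(1)}$ snapshots.

The margin in (23) grows very slowly, so that proof says nothing at a particular viscosity such as $0.02$. The following construction holds for every $\delta>0$, in the general setting (1).

**Theorem 2.** *Let $\sigma_1,\dots,\sigma_\ell>0$, $\ell\ge1$, be distinct and satisfy*
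$$
g(-\sigma_i)=g(\sigma_i)-2\delta\sigma_i>0. \tag{26}
$$
*Then $v_i=r(-\sigma_i)$ satisfies $Av_i=-\sigma_iv_i$. Hence $V=\operatorname{span}\{v_1,\dots,v_\ell\}$ has zero risk for every ensemble of initial states in $V$. Nevertheless, $A_V$ has a positive eigenvalue.*

*Proof.* Identity (7) holds for the full system by analytic continuation from the imaginary axis. Its right side equals $\delta+(g(-s)-g(s))/(2s)$, which vanishes at $\sigma_i$. Thus $D(-\sigma_i)=0$. Together with $Lv_i=\sigma_iv_i+b$, this gives $Av_i=-\sigma_iv_i$. In particular, the $v_i$ are linearly independent.

The function $g(s)-2\delta s$ is strictly decreasing on $(0,\infty)$. Therefore, for $i\ne j$,
$$
\langle v_i,v_j\rangle=\frac{g(-\sigma_i)-g(-\sigma_j)}{\sigma_i-\sigma_j}<0 .
$$
A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse [17]. Since $\langle b,v_i\rangle=g(-\sigma_i)>0$, it follows that $b_V=\sum_ic_iv_i$ with all $c_i>0$.

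From $L_Vv_i=\sigma_iv_i+b_V$, we obtain $\det L_V=(1+\sum_ic_i/\sigma_i)\prod_i\sigma_i>0$ and
$$
r_V(s)=\Big(1+\sum_i\frac{c_i}{s+\sigma_i}\Big)^{-1}\sum_i\frac{c_iv_i}{s+\sigma_i}.
$$
As $\langle v_i,e\rangle=-1/\sigma_i$, we have $\langle r_V(s),e\rangle<0$ for every $s\ge0$. By (6), $\langle K_V,e\rangle<0$. Thus $F_V(s)\to-\infty$ as $s\downarrow0$, whereas $F_V(\infty)=\sqrt\delta$. ∎

On the square, $g(s)=\coth(\sqrt s)/\sqrt s$. With $\sigma=\omega^2$, the equality in (26) becomes
$$
\cot\omega+\coth\omega=2\nu^2\omega^3 .
$$
It has one root $\omega_k$ in each interval $((k-1)\pi,k\pi)$. The corresponding eigenfunction is $\cos(\omega_k(1-\xi_1))$, where the controlled side is $\xi_1=0$.

The inequality in (26) means $\cot\omega_k<0$, and it holds whenever
$$
k\le\tfrac12+\pi^{-1}(2\nu^2)^{-1/3}.
$$
At $\nu=0.02$, every nonempty subset of the three eigenfunctions with $k\le3$ therefore spans an exactly invariant space whose reduced regulator destabilizes the system.

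## Concluding remarks

For stationary LQR snapshots of the boundary-controlled heat equation, a small expected risk does not imply closed-loop stability. At the small polynomial tolerances of Theorem 1, uniform time sampling achieves a vanishing risk with any polynomially growing number of snapshots, while stability has the threshold $\delta^{-2+o(1)}$. Changing the distribution of the sampling times reduces the sufficient number to a power of $\log(1/\delta)$.

The exponents $12$ and $13$ were not optimized. We have not treated finite-horizon or nonlinear snapshots, sample sets containing the initial states, or tolerances outside the stated ranges. Determining the corresponding thresholds is a natural next step.
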